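# The Shannon Cipher System with a Hidden Source: Exact Successive Refinement Regions Under Maximal Leakage and Maximal α-Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Shannon cipher system whose secret is a discrete memoryless source that the encoder sees only through a memoryless channel. A randomized encoder that holds all keys describes the source in any number of layers, each with its own message and key. For finite alphabets, we determine the exact single-letter region of message rates, key rates, distortions and normalized leakages about the hidden source. The result covers maximal leakage and maximal α-leakage of every order greater than one. Reliability is measured by the exponent of the joint excess-distortion probability (JEP) or by expected distortion, and all constraints allow vanishing slack. Under maximal leakage, the mutual information of the noiseless theory is reduced by the mean divergence from the posterior of the observation to the convex hull of the rows of the channel. In a binary example under expected distortion, the noise gives no protection from maximal leakage once the distortion exceeds a threshold. At finite orders, the same example shows that a longer message can leak less, that one key bit can remove more than one bit of leakage, and that compression followed by encryption can be strictly suboptimal.

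## I. Introduction

In the Shannon cipher system (SCS) [1], a transmitter describes a source over a public link and protects the description with a key that it shares with the receiver. A short key cannot give perfect secrecy, so the loss must be quantified. Earlier work used the distortion of the eavesdropper Eve [2], [3], the number of guesses she needs [4], and her probability of a successful guess [5], [6].

Issa, Wagner and Kamath [7] proposed *maximal leakage*, the logarithm of the largest factor by which the ciphertext raises the probability of guessing a randomized function of the secret. They showed that under expected distortion and a sufficient message rate, the least normalized leakage of the SCS is $\{R(D)-r\}^+$. Here $R(D)$ is the rate-distortion function and $r$ is the key rate. Liao, Kosut, Sankar and Calmon [8] placed maximal leakage in the family of maximal α-leakages. They found that when the data itself is the secret, the optimal tradeoff under a hard distortion constraint is the same for all orders above one. Wu, Bai and Zhou [9] carried the model of [7] to two-layer successive refinement [10], [11], and gave inner and outer bounds under JEP and under expected distortion.

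In [7] and [9], the encoder sees the secret. Often it sees only a measurement of the secret, as in noisy source coding [12]. Wu, Bai and Zhou list this setting, and maximal α-leakage, among their open directions. Ciphers for a correlated or remote secret have been studied under equivocation and mutual information [13], [14]. For α-leakage, [8, Sec. V-B] gives a one-shot bound. To our knowledge, the optimal maximal leakage rate of a hidden source was not known even for one layer.

The arguments of [7] and [9] do not answer this question. In essence they count the message bits that the key leaves uncovered. For a hidden source this count is only an upper bound, because some of those bits describe noise. Mutual information is only a lower bound, because maximal leakage is also sensitive to exponentially rare noise patterns. The question is how much secrecy the noise provides, and how it combines with keys and message rates.

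### A. Main Contributions

We answer the question for finite alphabets, any number of layers, all message and key rates, and every leakage order in $(1,\infty]$. The encoder may randomize and holds all keys. Theorem 1 gives the exact region under JEP, and Theorem 2 gives it under expected distortion. The latter also covers local Rényi differential privacy. Neither region needs auxiliary random variables.

Under expected distortion we draw three consequences.

1. Maximal leakage is governed by an information measure that equals the mutual information between the observation and the reproduction exactly when every posterior is a mixture of rows of the channel. The noise is then worthless. For maximal leakage with ample message rates, deterministic layer-by-layer encoders suffice (Corollary 3).
2. At finite orders, the least leakage can depend on the order. It can also keep decreasing as the message rate grows beyond what the distortion requires (Corollaries 4 and 5).
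3. The ciphers of [7] and [9] compress first and then encrypt the index. At finite orders this design can be strictly suboptimal (Corollary 5).

Several ingredients are known. Key-indexed codebooks and randomized codeword selection appear in [3], and key-indexed type codes in [5], [6]. Lemma 7 is a tree version of the packing-covering estimates used for Rényi resolvability by Yu and Tan [15] and Yu [16]. Our reliability condition has the form of the noisy excess-distortion exponent of Weissman and Merhav [17].

The new step is a pair of matching leakage bounds. In the converse, Eve builds both her prior and her estimate from the codebook, possibly at different layers. In the achievability proof, the same two layers arise from the total mass and from the peak of the message distribution.

### B. Organization of the Rest of the Paper

Section II defines the model and Section III states the results. Sections IV and V prove the two directions of Theorem 1. Section VI proves Theorem 2 and the corollaries. Section VII concludes.

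## II. Problem Formulation and Definitions

### Notation

Logarithms are to base 2. We write $[a:b]=\{a,\dots,b\}$, $[b]=[1:b]$ and $\{x\}^+=\max\{x,0\}$, and $H_b$ is the binary entropy function. Bold letters denote sequences of length $n$. We put $Y_{[l]}=(Y_1,\dots,Y_l)$, with $Y_{[0]}$ a constant. The type class of a type $Q$ is $\mathcal T_Q$. Standard bounds on the number, size and probability of type classes [18, Ch. 2] are used freely.

We write $a\lesssim b$ if $a\le (n+1)^\kappa b$ for a constant $\kappa$ that depends only on the alphabet sizes and the number of layers.

As in [9], $\alpha$ denotes the JEP exponent. The leakage order is therefore called $\rho\in(1,\infty]$. We set $\theta:=1/\rho\in[0,1)$ and $0^0:=1$. The Rényi divergence $D_\rho$ satisfies
$$2^{(1-\theta)D_\rho(\mu'\|\mu)}=\|\mu'/\mu\|_{L^\rho(\mu)}.\tag{1}$$

### A. Problem Formulation

All alphabets are finite. The pairs $(S_t,X_t)$, $t\in[n]$, are i.i.d. with law $P_S(s)W(x|s)$. Both $P_S$ and the law $P$ of $X$ have full support. Let $\bar W(s|x)$ be the posterior of $S$ given $X$. The secret is $\mathbf S$, and the encoder observes $\mathbf X$.

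There are $J$ layers. Layer $j$ has a reproduction alphabet $\mathcal Y_j$ and a distortion measure $d_j:\mathcal S\times\mathcal X\times\mathcal Y_j\to[0,\infty)$, extended to sequences by averaging. A decoder may thus be asked to reproduce the secret, the observation, or both. Put $Y=Y_{[J]}$ and $\mathcal Y=\prod_j\mathcal Y_j$.

**Definition 1.** A code with message sizes $N_1,\dots,N_J$ and key sizes $B_1,\dots,B_J$ consists of

- keys $K_j$, uniform on $[B_j]$, independent of each other and of $(\mathbf S,\mathbf X)$;
- a stochastic encoder $f(m_{[J]}|\mathbf x,k_{[J]})$ with $m_j\in[N_j]$;
- decoders $\mathbf Y_j=\phi_j(M_{[j]},K_{[j]})\in\mathcal Y_j^n$ for $j\in[J]$.

Eve knows the code. After layer $j$ she has seen $M_{[j]}$.

### B. Definitions of Reliability and Secrecy Criteria

We take the formulas of [7, Thm. 1] and [8, Thm. 2] as the definition of leakage.

**Definition 2.** For $\rho<\infty$, the maximal leakage of order $\rho$ from $\mathbf S$ to $Z$ is
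$$\mathrm L_\rho(\mathbf S\to Z):=\frac1{1-\theta}\max_{\tilde q}\log\sum_z\Big(\sum_{\mathbf s}\tilde q(\mathbf s)P_{Z|\mathbf S}(z|\mathbf s)^\rho\Big)^{\theta},$$
where $\tilde q$ ranges over distributions on $\mathcal S^n$. Ordinary maximal leakage is
$$\mathrm L_\infty(\mathbf S\to Z):=\log\sum_z\max_{\mathbf s}P_{Z|\mathbf S}(z|\mathbf s).$$

For any distribution $\mu$, write the sum over $z$ as an expectation under $\mu$. Jensen's inequality, or a pointwise bound if $\rho=\infty$, gives
$$\mathrm L_\rho(\mathbf S\to Z)\le\max_{\mathbf s}D_\rho(P_{Z|\mathbf S=\mathbf s}\|\mu).\tag{2}$$

**Definition 3.** A nonnegative tuple $(R_j,r_j,L_j,D_j)_{j\in[J]}$ is *achievable under JEP with exponent* $\alpha>0$ if, for every $\delta>0$ and all large $n$, some code satisfies
$$N_j\le2^{n(R_j+\delta)},\quad B_j\le2^{n(r_j+\delta)},\quad \mathrm L_\rho(\mathbf S\to M_{[j]})\le n(L_j+\delta)\qquad(j\in[J])\tag{3}$$
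and
$$\Pr\{d_j(\mathbf S,\mathbf X,\mathbf Y_j)>D_j+\delta\text{ for some }j\}\le2^{-n(\alpha-\delta)}.\tag{4}$$
It is *achievable under expected distortion* if the same holds with (4) replaced by $\mathbb E\,d_j(\mathbf S,\mathbf X,\mathbf Y_j)\le D_j+\delta$ for all $j$.

## III. Main Results

### A. JEP Reliability Criterion

Let $\tau$ be a distribution on $\mathcal X\times\mathcal Y$ with $X$-marginal $Q$. For $i,l\in[0:J]$ and conditional distributions $q(s|y_{[i]})$ and $\pi(s|y_{[l]})$, put
$$g(x,y):=\sum_s q(s|y_{[i]})^{\theta}\,\pi(s|y_{[l]})^{1-\theta}\,W(x|s).\tag{5}$$
Define the exponent functions
$$\Psi_{il}(\tau):=\max_{q,\pi}\ \mathbb E_\tau\log\frac{g(X,Y)}{Q(X)},\tag{6}$$
$$\Lambda_l(\tau):=\max_\pi\ \mathbb E_\tau\log\frac{\sum_s\pi(s|Y_{[l]})W(X|s)}{Q(X)}.$$
Let $\mathcal C_W$ be the convex hull of the rows $W(\cdot|s)$. Multiplying and dividing by $\tau(X|Y_{[l]})$ gives
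$$\Lambda_l(\tau)=I_\tau(X;Y_{[l]})-\sum_{y_{[l]}}\tau(y_{[l]})\min_{\mu\in\mathcal C_W}D(\tau_{X|y_{[l]}}\|\mu).\tag{7}$$

We also need two sums of rates:
$$c_i:=\sum_{u\le i}(R_u+r_u),\qquad h_{jl}:=\sum_{u\le l}r_u+\sum_{j<u\le l}R_u.$$
Here $c_i$ is the rate of all inputs of decoder $i$. The number $h_{jl}$ is the rate of those inputs of decoder $l$ that Eve has not seen after layer $j$.

Call $\tau$ *feasible* for a tuple if
$$I_\tau(X;Y_{[l]})\le\sum_{u\le l}R_u\qquad(l\in[J]),\tag{8}$$
$$\Psi_{il}(\tau)\le\theta c_i+(1-\theta)(L_j+h_{jl})\qquad(j\in[J],\ i,l\in[0:J]).\tag{9}$$

An *extension* of $\tau$ is a distribution $\nu$ on $\mathcal S\times\mathcal X\times\mathcal Y$ with $\nu_{XY}=\tau$. Put
$$G(\nu):=D(Q\|P)+D(\nu_{S|XY}\|\bar W\,|\,\tau).$$
Call $\tau$ *$\alpha$-reliable* if every extension with $G(\nu)<\alpha$ satisfies $\mathbb E_\nu d_j\le D_j$ for all $j$.

**Theorem 1.** *Let $\rho\in(1,\infty]$ and $\alpha>0$. In the model of Section II, a tuple is achievable under JEP with exponent $\alpha$ if and only if every $Q$ with $D(Q\|P)<\alpha$ is the $X$-marginal of some $\tau$ that is feasible and $\alpha$-reliable.*

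**Remark 1.** For maximal leakage $\theta=0$, and (9) reads $L_j\ge\Lambda_l(\tau)-h_{jl}$. By (7), $\Lambda_l=I_\tau(X;Y_{[l]})$ exactly when all posteriors $\tau_{X|y_{[l]}}$ lie in $\mathcal C_W$. In that case the reproductions leak as much about $\mathbf S$ as about $\mathbf X$.

**Remark 2.** For $Q=P$, the quantity $\Lambda_l$ is the gain in growth rate that side information $Y_{[l]}$ brings to a log-optimal portfolio in which stock $s$ pays $W(X|s)/P(X)$. The inequality $\Lambda_l\le I_\tau(X;Y_{[l]})$ is then the bound of Barron and Cover [19].

**Remark 3.** If $X=S$, then $\Psi_{il}=\theta I_\tau(X;Y_{[i]})+(1-\theta)I_\tau(X;Y_{[l]})$. By (8), the strongest case of (9) is $i=0$, so the order plays no role. For $J=1$ and sufficient message rate, we recover the formulas of [7, Thms. 8 and 9] under our slack convention.

### B. Expected Distortion Reliability Criterion

Call $\tau$ *admissible* if its $X$-marginal is $P$ and $\mathbb E\,d_j\le D_j$ for all $j$ under $\tau(x,y)\bar W(s|x)$.

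**Theorem 2.** *Let $\rho\in(1,\infty]$. In the model of Section II, a tuple is achievable under expected distortion if and only if some $\tau$ is feasible and admissible. The region is unchanged if $\mathrm L_\rho(\mathbf S\to M_{[j]})$ in (3) is replaced by*
$$\max_{\mathbf s,\mathbf s'}D_\rho\big(P_{M_{[j]}|\mathbf S=\mathbf s}\,\big\|\,P_{M_{[j]}|\mathbf S=\mathbf s'}\big).\tag{10}$$

Quantity (10) is the local form of Rényi differential privacy [20], applied to the whole hidden sequence. For $\rho=\infty$ it is local differential privacy.

**Corollary 3.** *Let $\rho=\infty$ and $R_l\ge\log|\mathcal X|$ for all $l$. A tuple is achievable under expected distortion if and only if some admissible $\tau$ satisfies*
$$L_j\ge\max_{l\in[j]}\Big\{\Lambda_l(\tau)-\sum_{u\le l}r_u\Big\}^+\qquad(j\in[J]).$$
*This region is attained by codes in which each $M_l$ is a deterministic function of $(\mathbf X,K_{[l]})$.*

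**Remark 4.** A single $\tau$ must serve all layers. Take $X=S$, $J=2$, $d_1=d_2$, ample message rates and small key rates. The corner point of the expected-distortion inner bound of [9] then requires $I(X;Y_1)=R(D_1)$ and $I(X;Y_1,Y_2)=R(D_2)$ at once. In this regime that bound therefore needs the hypothesis of successive refinability [10]. We use no result of [9].

For one layer, write $\Lambda:=\Lambda_1$ and $\Lambda^{(\rho)}:=\Psi_{01}/(1-\theta)$.

**Corollary 4.** *For $J=1$, the least leakage achievable under expected distortion is*
$$L^*=\min_\tau\ \max\Big\{0,\ \ \Lambda^{(\rho)}(\tau)-r,\ \ \frac{\Lambda(\tau)-r-\theta R}{1-\theta}\Big\},\tag{11}$$
*where the minimum is over admissible $\tau$ with $I_\tau(X;Y)\le R$, provided that one exists.*

**Corollary 5.** *Let $J=1$, let $S$ be a uniform bit, and let $W$ be binary symmetric with crossover probability $p\in(0,\frac12)$. Let $\mathcal Y=\{0,1\}$, $d=1\{s\ne y\}$ and $D=p+(1-2p)\gamma$ with $\gamma\in[0,\frac12)$. Assume $R\ge1-H_b(\gamma)$.*

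*i) The minimum in (11) is attained by the binary symmetric test channel with crossover probability $\gamma$. For this channel,*
$$\Lambda=\begin{cases}1+(1-\gamma)\log(1-p)+\gamma\log p,&\gamma\le p,\\ 1-H_b(\gamma),&\gamma\ge p,\end{cases}$$
*and $\Lambda^{(\rho)}<\Lambda$ whenever $\rho<\infty$.*

*ii) If $\rho<\infty$, $\gamma\ge p$ and $R=1-H_b(\gamma)$, then*
$$L^*=\max\Big\{0,\ \Lambda^{(\rho)}-r,\ R-\frac{\rho}{\rho-1}\,r\Big\}.$$
*Codes whose reproductions lie in a key-independent codebook of rate $R$ need $L\ge R-r$. This exceeds $L^*$ for $0<r<R$.*

**Remark 5.** The curve $\gamma\mapsto\Lambda$ is the rate-distortion function for $\gamma\ge p$, continued along its tangent for $\gamma<p$. For $p=\gamma=0.1$ and no key, the least maximal leakage is about $0.531$ bit per symbol. This is the whole compression rate, although $I(S;Y)\approx0.320$.

**Remark 6.** Let $\gamma\ge p$, $r=0$ and $\rho<\infty$. As $R$ grows from $1-H_b(\gamma)$, the least leakage falls with slope $-1/(\rho-1)$ until it reaches $\Lambda^{(\rho)}$. The reason is that the prior in Definition 2 can concentrate near the codewords of a small codebook. A larger codebook prevents this. A key that indexes the codebook both enlarges it and hides the codeword, which explains the factor $\rho/(\rho-1)$.

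## IV. Achievability Proof of Theorem 1

We first record properties of the exponent functions. We then build one tree code for each type of the observation, and analyze its leakage and reliability.

For given message and key sizes, put
$$\bar N_l:=\prod_{u\le l}N_u,\qquad A_{jl}:=\prod_{u\le l}B_u\prod_{j<u\le l}N_u,\qquad C_i:=A_{0i}.$$
Thus $C_i$ and $A_{jl}$ are the sizes that correspond to $c_i$ and $h_{jl}$. Note that $C_J=\bar N_jA_{jJ}$ for every $j\in[0:J]$.

### A. Properties of the Exponent Functions

**Lemma 6.** *The function $\Psi_{il}$ is continuous in $\tau$, and it is convex in $\tau_{Y|X}$ for fixed $Q$. Moreover, $\Psi_{il}\le\theta\Lambda_i+(1-\theta)\Lambda_l$ and $\Psi_{ll}=\Lambda_l$.*

*Proof.* We have $\Psi_{il}=H(Q)+\max_{q,\pi}\mathbb E_\tau\log g$. The maximum is attained by upper semicontinuity. As a maximum of linear functions of $\tau$, it is convex.

Replace $q$ and $\pi$ by $(1-\epsilon)q+\epsilon P_S$ and $(1-\epsilon)\pi+\epsilon P_S$. The resulting function $g_\epsilon$ satisfies $g_\epsilon\ge(1-\epsilon)g$ and $\epsilon P(x)\le g_\epsilon(x,y)\le1$. Hence $\max_{q,\pi}\mathbb E_\tau\log g_\epsilon$ is Lipschitz in $\tau$ and lies within $-\log(1-\epsilon)$ of the original maximum. Letting $\epsilon\to0$ proves continuity.

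Hölder's inequality gives
$$g(x,y)\le\Big(\sum_sq(s|y_{[i]})W(x|s)\Big)^{\theta}\Big(\sum_s\pi(s|y_{[l]})W(x|s)\Big)^{1-\theta}.\tag{12}$$
This proves the upper bound. For $i=l$, the choice $q=\pi$ attains it. ∎

### B. Codebook Design

Fix $\delta>0$, and let $N_l=\lceil2^{n(R_l+\delta)}\rceil$ and $B_l=\lceil2^{nr_l}\rceil$. Let $\tau$ be a joint type with $X$-marginal $Q$ such that
$$I_\tau(X;Y_{[l]})\le\sum_{u\le l}R_u+\frac\delta2\qquad(l\in[J]).\tag{13}$$

Consider the tree whose nodes at depth $l$ are the strings $(m_1,k_1,\dots,m_l,k_l)$. Each such node carries a codeword $\mathbf y_l$. The codewords $\mathbf y_{[l]}$ on its path are required to have joint type $\tau_{Y_{[l]}}$.

Let $\mathbf z$ be a sequence over $\mathcal X$ or over $\mathcal S$. Let $\sigma$ be a joint type whose marginals are the type of $\mathbf z$ and $\tau_Y$. A node at depth $l$ *matches* $(\mathbf z,\sigma)$ if $(\mathbf z,\mathbf y_{[l]})$ has type $\sigma_{ZY_{[l]}}$. Put
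$$p_l(\sigma):=\frac{|\mathcal T_{\sigma_{ZY_{[l]}}}|}{|\mathcal T_{\sigma_Z}|\,|\mathcal T_{\sigma_{Y_{[l]}}}|}.$$
Then $p_0=1$, and $p_l(\sigma)$ is within a polynomial factor of $2^{-nI_\sigma(Z;Y_{[l]})}$.

**Lemma 7.** *For all large $n$ and every joint type $\tau$ satisfying (13), the codewords can be chosen so that the following hold.*

*i) For every $\mathbf x\in\mathcal T_Q$ and every $k_{[J]}$, at least $2^{-J}\bar N_Jp_J(\tau)$ leaves with keys $k_{[J]}$ match $(\mathbf x,\tau)$.*

*ii) For every $\mathbf s$, $\sigma$, $j\in[0:J]$ and $m_{[j]}$, the number of leaves with first messages $m_{[j]}$ that match $(\mathbf s,\sigma)$ is at most*
$$n^{2J}\max_{l\in[0:J]}\frac{A_{jJ}\,p_J(\sigma)}{A_{jl}\,p_l(\sigma)}.$$

*Proof.* Draw the codewords level by level. Given the earlier levels, draw each one independently and uniformly among the sequences that give its path the required type. A child of a matching node at depth $l-1$ then matches with probability $p_l/p_{l-1}$. A child of any other node does not match.

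We use two Chernoff bounds for a binomial variable $Z$ with mean $\mu$ [21, Thms. 4.4 and 4.5]:
$$\Pr\{Z\le\mu/2\}\le e^{-\mu/8},\qquad \Pr\{Z\ge t\}\le2^{-t}\quad\text{for }t\ge6\mu.$$

For i), let $Z_l$ count the matching nodes at depth $l$ with the given keys. Then $Z_0=1$. Given the earlier levels, $Z_l$ is binomial with mean $Z_{l-1}N_lp_l/p_{l-1}$. If $Z_{l-1}\ge2^{-(l-1)}\bar N_{l-1}p_{l-1}$, this mean is at least $2^{-(l-1)}\bar N_lp_l$. By (13), that exceeds $n^2$ for large $n$. So $Z_l\ge2^{-l}\bar N_lp_l$ for all $l$, except with probability at most $Je^{-n^2/8}$.

For ii), consider the subtree of nodes whose messages agree with $m_{[j]}$. Its branching number at level $l$ is $A_{jl}/A_{j,l-1}$. Let $Z_l$ count its matching nodes at depth $l$. For $n\ge3$, except with probability at most $J2^{-n^2}$,
$$Z_l\le n^2\max\Big\{1,\ Z_{l-1}\frac{A_{jl}\,p_l}{A_{j,l-1}\,p_{l-1}}\Big\}\qquad(l\in[J]).$$
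Induction from $Z_0=1$ gives $Z_l\le n^{2l}\max_{u\in[0:l]}A_{jl}p_l/(A_{ju}p_u)$.

There are only $2^{O(n)}$ choices of the parameters in i) and ii). A union bound completes the proof. ∎

### C. Coding Scheme

Choose a set of *served* types $Q$. For each of them, choose a joint type $\tau_Q$ with $X$-marginal $Q$ that satisfies (13), and a tree from Lemma 7.

Append to the first message an index ranging over all types on $\mathcal X$. This costs $O(\log n)$ bits, which we do not include in $N_1$.

If $\mathbf x$ has a served type $Q$, the encoder picks a leaf of the tree of $Q$ uniformly among those that carry the actual keys and match $(\mathbf x,\tau_Q)$. It sends the index of $Q$ and the messages of that leaf. Otherwise it sends a uniformly random index and uniformly random messages.

Decoder $l$ outputs the codeword at node $(m_1,k_1,\dots,m_l,k_l)$ of the indicated tree. If there is no such tree, it outputs a fixed sequence.

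Whenever $\mathbf X$ has a served type $Q$, the pair $(\mathbf X,\mathbf Y)$ has type exactly $\tau_Q$. By Lemma 7 i), for $\mathbf x\in\mathcal T_Q$,
$$\Pr\{\text{leaf }v\text{ is used}\mid\mathbf X=\mathbf x\}\le\frac{2^J}{C_J\,p_J(\tau_Q)}\,1\{v\text{ matches }(\mathbf x,\tau_Q)\}.\tag{14}$$

### D. Leakage Analysis

Let $U_j$ be the uniform distribution on the values of $M_{[j]}$, including the type index.

**Lemma 8.** *For every $j\in[J]$ and every $\mathbf s\in\mathcal S^n$,*
$$2^{(1-\theta)D_\rho(P_{M_{[j]}|\mathbf S=\mathbf s}\|U_j)}\ \lesssim\ 1+\max_{Q\text{ served}}\ \max_{i,l\in[0:J]}2^{n(\Psi_{il}(\tau_Q)-\theta c_i-(1-\theta)h_{jl})}.$$

*Proof.* Fix $\mathbf s$ and write $P_{M_{[j]}|\mathbf S=\mathbf s}=F_0+\sum_\nu F_\nu$. The part $F_0$ comes from unserved types, so $F_0\le U_j$. The part $F_\nu$ comes from the event that $(\mathbf s,\mathbf X,\mathbf Y)$ has type $\nu$, where $\nu$ extends some $\tau_Q$.

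There are polynomially many parts. By (1) and the triangle inequality, it suffices to bound the $L^\rho(U_j)$ norm of each nonzero $F_\nu/U_j$.

Only leaves that match $(\mathbf s,\nu_{SY})$ contribute to $F_\nu$. For each such leaf, at most $2^{nH_\nu(X|S,Y)}$ sequences $\mathbf x$ give the joint type $\nu$. Each has probability $2^{n\mathbb E_\nu\log W(X|S)}$ given $\mathbf s$. By (14), one leaf contributes
$$\lesssim\ C_J^{-1}\,2^{n(I_\nu(X;Y)+H_\nu(X|S,Y)+\mathbb E_\nu\log W)}.\tag{15}$$

For $l\in[0:J]$, define
$$\begin{aligned}a_l&:=I_\nu(X;Y)+H_\nu(X|S,Y)+\mathbb E_\nu\log W-I_\nu(S;Y)+I_\nu(S;Y_{[l]})\\&=H(Q)+H_\nu(S|X,Y)-H_\nu(S|Y_{[l]})+\mathbb E_\nu\log W\\&=\mathbb E_\nu\log\frac{\nu(S|Y_{[l]})\,W(X|S)}{\nu(S|X,Y)\,Q(X)}.\end{aligned}$$

Multiply (15) by the count in Lemma 7 ii). The count with no messages fixed bounds the total mass:
$$\sum_{m_{[j]}}F_\nu(m_{[j]})\lesssim\max_i\frac{2^{na_i}}{C_i}.\tag{16}$$
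The count with $m_{[j]}$ fixed, together with $C_J=\bar N_jA_{jJ}$ and $1/U_j\lesssim\bar N_j$, bounds the peak:
$$\max_{m_{[j]}}\frac{F_\nu(m_{[j]})}{U_j(m_{[j]})}\lesssim\max_l\frac{2^{na_l}}{A_{jl}}.\tag{17}$$

The left sides of (16) and (17) are the $L^1(U_j)$ and $L^\infty(U_j)$ norms of $F_\nu/U_j$. Since $\|\cdot\|_\rho\le\|\cdot\|_1^\theta\|\cdot\|_\infty^{1-\theta}$, and since $C_i\ge2^{nc_i}$ and $A_{jl}\ge2^{nh_{jl}}$,
$$\|F_\nu/U_j\|_{L^\rho(U_j)}\lesssim\max_{i,l}2^{n(\theta a_i+(1-\theta)a_l-\theta c_i-(1-\theta)h_{jl})}.$$

Finally, take $q=\nu_{S|Y_{[i]}}$ and $\pi=\nu_{S|Y_{[l]}}$ in (5). Jensen's inequality over $S$ given $(X,Y)$ yields
$$\theta a_i+(1-\theta)a_l=\mathbb E_\nu\log\frac{q(S|Y_{[i]})^\theta\,\pi(S|Y_{[l]})^{1-\theta}\,W(X|S)}{\nu(S|X,Y)\,Q(X)}\le\mathbb E_{\tau_Q}\log\frac{g(X,Y)}{Q(X)}\le\Psi_{il}(\tau_Q).$$
This proves the lemma. ∎

### E. Reliability Analysis and Final Steps

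Assume the condition of Theorem 1, and serve all types with $D(Q\|P)<\alpha$. For each such $Q$, let $\tau'_Q$ be feasible and $\alpha$-reliable with $X$-marginal $Q$. Round it to a joint type $\tau_Q$ with the same $X$-marginal, changing each entry by at most $1/n$.

Mutual information and $\Psi_{il}$ are uniformly continuous. Hence $\tau_Q$ satisfies (8) and (9) up to $o(1)$, uniformly in $Q$. In particular, (13) holds for large $n$. Lemma 8, (2) and $L_j\ge0$ now give
$$\mathrm L_\rho(\mathbf S\to M_{[j]})\le n(L_j+o(1)).$$

It remains to bound the JEP. Unserved types have total probability $\lesssim2^{-n\alpha}$. Given $(\mathbf X,\mathbf Y)=(\mathbf x,\mathbf y)$, the sequence $\mathbf S$ has law $\prod_t\bar W(\cdot|x_t)$. So a joint type $\nu$ that extends $\tau_Q$ occurs with probability at most $2^{-nG(\nu)}$.

Suppose that $G(\nu)<\alpha-\delta/2$. Set $\nu_{S|XY}=\bar W$ where $\tau_Q$ vanishes, and let $\nu'=\tau'_Q\,\nu_{S|XY}$. Every divergence $D(\nu_{S|x,y}\|\bar W(\cdot|x))$ is finite, and so it is bounded by a constant that depends only on $\bar W$. Therefore $G(\nu')\le G(\nu)+O(1/n)<\alpha$ for large $n$.

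Reliability of $\tau'_Q$ gives $\mathbb E_{\nu'}d_j\le D_j$, and hence $\mathbb E_\nu d_j\le D_j+O(1/n)$. Such types cause no excess distortion. The probability in (4) is thus $\lesssim2^{-n(\alpha-\delta/2)}$.

For large $n$, the code satisfies (3) and (4) with $2\delta$ in place of $\delta$. Since $\delta$ was arbitrary, the tuple is achievable. ∎

## V. Converse Proof of Theorem 1

### A. Guessing Scheme for Eve

Consider any code. Let $V(\mathbf y|\mathbf x)$ be the channel that it induces from the observation to the reproductions.

**Lemma 9.** *For all $j\in[J]$, all $i,l\in[0:J]$ and every $g$ of the form (5),*
$$2^{(1-\theta)\mathrm L_\rho(\mathbf S\to M_{[j]})}\ \ge\ C_i^{-\theta}A_{jl}^{-(1-\theta)}\sum_{\mathbf x,\mathbf y}V(\mathbf y|\mathbf x)\prod_{t=1}^ng(x_t,y_t).\tag{18}$$

*Proof.* Eve's prior is a uniform mixture over all inputs of decoder $i$:
$$\tilde q(\mathbf s):=\frac1{C_i}\sum_{m_{[i]},k_{[i]}}q^n\big(\mathbf s\,\big|\,\mathbf y_{[i]}(m_{[i]},k_{[i]})\big).$$
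For her estimate, she guesses the unseen inputs of decoder $l$, decodes, and passes the result through $\pi$:
$$\tilde\pi(\mathbf s|m_{[j]}):=\frac1{A_{jl}}\sum_{k_{[l]},\,(m_u)_{j<u\le l}}\pi^n\big(\mathbf s\,\big|\,\mathbf y_{[l]}(m_{[l]},k_{[l]})\big).$$
Here $q^n$ and $\pi^n$ are the memoryless extensions. Both mixtures are probability distributions on $\mathcal S^n$.

Apply Hölder's inequality for each $m_{[j]}$. If $\theta=0$, bound the maximum below by an average instead. This shows that the left side of (18) is at least
$$\sum_{m_{[j]},\mathbf s}\tilde q(\mathbf s)^\theta\,\tilde\pi(\mathbf s|m_{[j]})^{1-\theta}\,P_{M_{[j]}|\mathbf S}(m_{[j]}|\mathbf s).$$

Expand the last factor as
$$\sum_{\mathbf x,\,k_{[J]},\,(m_u)_{u>j}}W^n(\mathbf x|\mathbf s)\Pr\{K_{[J]}=k_{[J]}\}f(m_{[J]}|\mathbf x,k_{[J]}).$$
Each term now specifies all messages and keys, and hence $\mathbf y$. In that term, keep only the corresponding component of each mixture:
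$$\tilde q(\mathbf s)\ge C_i^{-1}q^n(\mathbf s|\mathbf y_{[i]}),\qquad\tilde\pi(\mathbf s|m_{[j]})\ge A_{jl}^{-1}\pi^n(\mathbf s|\mathbf y_{[l]}).$$
The sum over $\mathbf s$ then factorizes into $\prod_tg(x_t,y_t)$. ∎

### B. Single-Letter Bounds

Suppose that the tuple is achievable under JEP. Choose codes that satisfy (3) and (4) with $\delta=\delta_n\to0$. Fix $Q$ with $D(Q\|P)<\alpha$, and take types $Q_n\to Q$.

Let $\tau_n$ be the most probable joint type of $(\mathbf X,\mathbf Y)$ given $\mathbf X\in\mathcal T_{Q_n}$. Its conditional probability is $\gtrsim1$, and $\mathbf X$ is conditionally uniform. Hence
$$\sum_{(\mathbf x,\mathbf y)\in\mathcal T_{\tau_n}}V(\mathbf y|\mathbf x)\gtrsim|\mathcal T_{Q_n}|\gtrsim2^{nH(Q_n)}.\tag{19}$$
Pass to a subsequence along which $\tau_n\to\tau$. Then $\tau$ has $X$-marginal $Q$. We check the three required properties.

*Rates.* For fixed keys, $\mathbf y_{[l]}$ takes at most $\bar N_l$ values. Each value has the required joint type with at most $2^{nH_{\tau_n}(X|Y_{[l]})}$ sequences $\mathbf x$. Averaging over the keys bounds the left side of (19) by $\bar N_l2^{nH_{\tau_n}(X|Y_{[l]})}$. In the limit this gives (8).

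*Leakage.* In Lemma 9, take the function $g$ that attains $\Psi_{il}(\tau_n)$, and restrict the sum to $\mathcal T_{\tau_n}$. On this set the product equals $2^{n\mathbb E_{\tau_n}\log g}$. By (19),
$$2^{(1-\theta)\mathrm L_\rho(\mathbf S\to M_{[j]})}\gtrsim C_i^{-\theta}A_{jl}^{-(1-\theta)}\,2^{n\Psi_{il}(\tau_n)}.$$
Together with (3) and the continuity of $\Psi_{il}$, this gives (9).

*Reliability.* Suppose that some extension $\nu$ of $\tau$ has $G(\nu)<\alpha$ and $\mathbb E_\nu d_j>D_j$. Set $\nu_{S|XY}=\bar W$ where $\tau$ vanishes. Round $\tau_n\nu_{S|XY}$ to a joint type $\nu_n$ that extends $\tau_n$, keeping zero entries equal to zero. Then $\nu_n\to\nu$ and $G(\nu_n)\to G(\nu)$.

The pair $(\mathbf X,\mathbf Y)$ has type $\tau_n$ with probability $\gtrsim2^{-nD(Q_n\|P)}$. So the triple $(\mathbf S,\mathbf X,\mathbf Y)$ has type $\nu_n$ with probability $\gtrsim2^{-nG(\nu_n)}$. For large $n$, this event forces $d_j>D_j+\delta_n$, which contradicts (4).

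Hence $\tau$ is feasible and $\alpha$-reliable. ∎

## VI. Proof of Theorem 2 and Its Corollaries

### A. Proof of Theorem 2

*Achievability.* Let $\tau$ be feasible and admissible. In the scheme of Section IV-C, serve the types with $\|Q-P\|_\infty\le n^{-1/4}$, and let $\tau_Q$ be a rounding of $Q\,\tau_{Y|X}$. Then $\tau_Q\to\tau$ uniformly over the served types. So (13) holds for large $n$, and Lemmas 6 and 8 give
$$\max_{\mathbf s}D_\rho(P_{M_{[j]}|\mathbf S=\mathbf s}\|U_j)\le n(L_j+o(1)).\tag{20}$$
By (2), the leakage constraints hold. The probability of an unserved type tends to zero and the distortions are bounded. Thus the expected distortions converge to their values under $\tau\bar W$.

*Converse.* Given a code, let $\tau_n$ be the law of $(X_T,Y_T)$, where $T$ is an independent uniform time index. Its $X$-marginal is $P$, and the expected distortions of the code are those of $\tau_n\bar W$.

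The source is memoryless and independent of the keys, so
$$nI_{\tau_n}(X;Y_{[l]})\le I(\mathbf X;\mathbf Y_{[l]})\le I(\mathbf X;M_{[l]}|K_{[J]})\le\log\bar N_l.$$
By Jensen's inequality, the sum in (18) satisfies
$$\sum_{\mathbf x,\mathbf y}V(\mathbf y|\mathbf x)\prod_tg(x_t,y_t)=\mathbb E\prod_t\frac{g(X_t,Y_t)}{P(X_t)}\ge2^{n\mathbb E_{\tau_n}\log(g(X,Y)/P(X))}.$$
Optimizing $g$ in Lemma 9 gives
$$n\Psi_{il}(\tau_n)\le\theta\log C_i+(1-\theta)\big(\mathrm L_\rho(\mathbf S\to M_{[j]})+\log A_{jl}\big).\tag{21}$$
Along a sequence of codes with $\delta_n\to0$, every limit point of $\tau_n$ is therefore feasible and admissible.

*The measure (10).* Taking $\mu=P_{M_{[j]}|\mathbf S=\mathbf s'}$ in (2) shows that (10) is at least $\mathrm L_\rho$. So the converse still applies.

For achievability, modify the encoder so that with probability $1/n$ it sends a uniform index and uniform messages. The distortions change by $O(1/n)$. Bound (20) is preserved, by (1) and convexity of the norm. Now $P_{M_{[j]}|\mathbf S=\mathbf s'}\ge U_j/n$ for every $\mathbf s'$. Hence (10) exceeds the left side of (20) by at most $\log n$. ∎

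### B. Proof of Corollary 3

Write $I_l=I_\tau(X;Y_{[l]})$. The map $\xi\mapsto\min_{\mu\in\mathcal C_W}D(\xi\|\mu)$ is convex, so the sum in (7) is nondecreasing in $l$. Thus $\Lambda_l-\Lambda_j\le I_l-I_j$ for $l>j$.

Suppose that $R_u\ge I_u-I_{u-1}$ for all $u$, as is the case when $R_u\ge\log|\mathcal X|$. Then (8) holds, and the constraints (9) with $l>j$ follow from the one with $l=j$. Also $\Lambda_0=0$, because $P\in\mathcal C_W$. Theorem 2 now gives the stated region.

For the deterministic encoders, use the construction of Section VI-A with $R_u$ replaced by $I_u-I_{u-1}$. For large $n$ and every served type,
$$N_l\,p_l(\tau_Q)/p_{l-1}(\tau_Q)\ge2^{n\delta/2}\qquad\text{and}\qquad\bar N_J\,p_J(\tau_Q)\le2^{n(J+1)\delta}.$$
Fix $\mathbf x$, a matching node and a value of the next key. The probability that no child with this key matches is at most $e^{-2^{n\delta/2}}$. By a union bound, we may require in Lemma 7 that such a child always exists.

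At each level, let the encoder choose the first matching child. Then $M_l$ is a function of $(\mathbf X,K_{[l]})$. Bound (14) holds with $2^J$ replaced by $2^{n(J+1)\delta}$, which adds at most $(J+1)\delta$ to the exponent in (17).

For unserved types, send fixed messages. This adds at most 1 to $\sum_{m_{[j]}}\max_{\mathbf s}P(m_{[j]}|\mathbf s)$. The served part of this sum is at most $\sum_\nu\max_{\mathbf s,m_{[j]}}F_\nu/U_j$, which is bounded as in Lemma 8. Since $\delta$ is arbitrary, the claim follows. ∎

### C. Proof of Corollary 4

For $J=1$ we have $c_1=R+r$, $h_{11}=r$ and $c_0=h_{10}=0$. The pairs $(i,l)=(0,0)$, $(0,1)$ and $(1,1)$ in (9) give the three terms of (11), since $\Psi_{00}=0$ and $\Psi_{11}=\Lambda$.

The pair $(1,0)$ is redundant. Indeed, Lemma 6, (7) and (8) give $\Psi_{10}\le\theta\Lambda\le\theta R$. The minimum is attained by continuity and compactness. ∎

### D. Proof of Corollary 5

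*Claim i).* The expected distortion is $p+(1-2p)\Pr\{X\ne Y\}$. So admissibility means $\Pr\{X\ne Y\}\le\gamma$.

The functions $I$, $\Lambda$ and $\Lambda^{(\rho)}$ are convex in the test channel. They are invariant under flipping $X$ and $Y$ together, and under flipping $Y$ alone. The first symmetry lets us restrict to binary symmetric test channels. The second, with convexity, shows that all three functions are nonincreasing in the crossover probability on $[0,\frac12]$. Crossover probability $\gamma$ therefore minimizes them simultaneously.

The set $\mathcal C_W$ consists of the Bernoulli laws with parameter in $[p,1-p]$. The formula for $\Lambda$ follows from (7), and it shows that $\Lambda>0$.

Let $\theta>0$. Lemma 6 gives $\Lambda^{(\rho)}\le\Lambda$. Equality would require equality in (12) on the support of $\tau$, for an optimal pair $(q,\pi)$. Since $W$ has no zero entry, this forces $\pi(\cdot|y)=q$ for both values of $y$. But then $\Psi_{01}\le\Lambda_0=0$, which contradicts $\Lambda^{(\rho)}=\Lambda>0$.

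*Claim ii).* Here $\Lambda=R$, and the formula for $L^*$ is (11).

Now suppose that all reproductions lie in one set of at most $2^{n(R+\delta_n)}$ sequences, whatever the key. In Lemma 9 with $i=l=1$, let $\tilde q$ be the uniform mixture over this set. The proof goes through with $C_1$ replaced by the size of the set. In the limit, (21) becomes
$$\Lambda(\tau)\le\theta R+(1-\theta)(L+r)$$
for an admissible $\tau$. By the proof of claim i), $\Lambda(\tau)\ge R$. Hence $L\ge R-r$.

For $0<r<R$, each of the three terms in $L^*$ is strictly smaller than $R-r$. ∎

## VII. Conclusion

We determined the exact first-order regions of the successive refinement SCS with a hidden finite-alphabet memoryless source, under JEP and under expected distortion, for maximal leakage of every order in $(1,\infty]$. Under maximal leakage, the value of the observation noise is a divergence from the convex hull of the rows of the channel. At finite orders the size of the codebook also matters, and joint compression and encryption can beat their separation.

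Three questions remain open. First, outside Corollary 3 our encoder is randomized and holds all keys. We have not determined the general region when layer $l$ must be formed from $K_{[l]}$ alone. Second, the model has no side information at the decoders or at Eve. Third, the achievability proof uses finite alphabets, so Gaussian sources need a separate argument.
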